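# Automatic Partial Calmness and Countably Many Normals in Bilevel Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

We ask which infinite constraint systems make a bilevel program without upper-level constraints partially calm for every linear objective of the follower and every locally Lipschitz objective of the leader. The main results concern jointly convex constraints with bounded feasible sets and a graph with nonempty interior, at interior points of the domain. We prove that a convex body is the follower's feasible set at such a point of automatic calmness, for some system, if and only if it has countably many extreme normals. For a scalar leader variable, we characterize the systems themselves through one-sided derivatives of the value functions. If the property holds on an open set, one countable matrix describes all feasible sets there, and finitely many rows suffice locally outside countably many Lipschitz hypersurfaces. Countability of the extreme normals persists for nonconvex constraints with Lipschitz, directionally differentiable value functions. It fails for merely Lipschitz data.

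Keywords: Bilevel programming, semi-infinite programming, partial calmness, value function, error bound, weak sharp minimum, extreme normal.

2020 Mathematics Subject Classification: 90C34, 90C31, 49J53, 52A20.

## 1. Introduction

Optimality conditions derived from the value function of a bilevel program usually rest on partial calmness. This exact penalty property is hard to verify, because it involves an unknown solution. We study when infinitely many lower-level constraints guarantee it on their own.

The programs in question have the form

$$\min_{x,y} F(x,y)\quad\text{s.t. } y\in S_c(x), \tag{1}$$

where $S_c(x)$ is the solution set of

$$\min_y\ \langle c,y\rangle\quad\text{s.t. } g_t(x,y)\le 0\quad\forall t\in T. \tag{2}$$

Here $x\in\mathbb R^n$ and $y\in\mathbb R^m$, the functions $g_t$ are continuous, and $T$ is arbitrary. Let $G(x)$ be the feasible set of (2). We call the constraint system *universally calm* at $\bar x$ if, for every $c$ and every locally Lipschitz $F$, problem (1) is partially calm at each local solution of the form $(\bar x,\bar y)$.

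Ye and Zhu [15] introduced partial calmness and proved it for fully linear lower levels. The most general automatic result known to us is that of Mehlitz, Minchenko and Zemkoho [11, Theorem 4.1]. It covers finite systems $Ay\ge b(x)$ with a fixed matrix and a continuous right-hand side, and its proof yields a uniform weak sharp minimum. Their examples show that partial calmness can fail when the coefficients of $y$ depend on $x$. Sufficient conditions of constant rank type are given in [10], and Henrion and Surowiec [7] showed how restrictive the property is for convex lower levels.

For infinite systems, Dinh, Mordukhovich and Nghia [4] and Jennane, Kalmoun and Lafhim [9] derive optimality conditions with partial calmness as a hypothesis. The calmness of linear semi-infinite programs studied in [1] is a different property, concerning perturbations of the data. To our knowledge, it has not been asked whether a system that admits no finite linear description can be universally calm.

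Such systems exist, and the dividing line is countability. For the convex systems defined in Section 3, at interior points of $\operatorname{dom}G$, we prove the following.

- A convex body equals $G(\bar x)$ for some system that is universally calm at $\bar x$ if and only if it has countably many extreme normals. Equivalently, it has a countable linear description satisfying the limiting constraint qualification of [9] (Theorem 5.2).
- Universal calmness on an open set forces the form $Ay\ge b(x)$ with one fixed countable matrix, and finitely many rows suffice locally outside a small set (Theorem 5.1). This is a converse to the theorem of [11, 15].
- For $n=1$, universal calmness is equivalent to a strict inequality between slopes of value functions (Corollary 4.6). For $n=2$, the same first-order data no longer decide it (Example 4.7).

Uniform weak sharp minima for all costs occur only for finite systems (Proposition 4.2). The new systems are therefore beyond the reach of that method.

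Section 2 collects tools from convex analysis, and Section 3 turns the question into an error bound. Section 4 gives necessary and sufficient conditions. Section 5 contains the countability theorems and an application to optimality conditions. Section 6 treats nonconvex constraints and closes with a counterexample.

## 2. Preliminaries

Norms are Euclidean, $n,m\ge1$, and "countable" includes finite. A *convex body* is a compact convex set with nonempty interior. For a convex body $K\subset\mathbb R^m$, put $v_K(c):=\min_{y\in K}\langle c,y\rangle$. This function is superadditive and positively homogeneous.

A finite decomposition $c=\sum_j\lambda_jp_j$ with $\lambda_j\ge0$ is *tight* for $K$ if $v_K(c)=\sum_j\lambda_jv_K(p_j)$. This means that the vectors $p_j$ with $\lambda_j>0$ have a common minimizer on $K$. Every minimizer of $c$ is then such a common minimizer. If, moreover, the $p_j$ are unit vectors and $K$ contains a ball of radius $\gamma$, evaluation at its center gives

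$$\sum_j\lambda_j\le \|c\|\operatorname{diam}K/\gamma. \tag{3}$$

**Definition 2.1.** A unit vector $p$ is an *extreme cost* of $K$ if every tight decomposition $p=p'+p''$ has $p',p''\in\mathbb R_+p$. The set of extreme costs is denoted by $\mathcal E(K)$.

Extreme costs are the negatives of the extreme unit normals of $K$; see [14, Section 2.2]. For a polytope they are the inner facet normals. The inner normal at any smooth boundary point is also an extreme cost.

**Lemma 2.2.** *Let $K$ be a convex body.*

(i) *Every $c\in\mathbb R^m$ has a tight decomposition into at most $m+1$ extreme costs. Consequently,*
$$K=\{y:\langle p,y\rangle\ge v_K(p)\ \ \forall p\in\mathcal E(K)\}.$$

(ii) *If $q\in\mathcal E(K)$ and $p\ne q$ is a unit vector, then some extreme point $y$ of $K$ satisfies*
$$\langle p,y\rangle-v_K(p)>2\big(\langle q,y\rangle-v_K(q)\big).$$

**Proof.** (i) The closed convex cone $\{(c,\alpha):\alpha\le v_K(c)\}$ is pointed, since $K$ has interior points. Each of its elements is thus a sum of at most $m+1$ vectors on extreme rays. An extreme ray lies in the boundary of the cone, so it is spanned by some $(p,v_K(p))$ with $\|p\|=1$. Its extremality gives $p\in\mathcal E(K)$. Apply this to $(c,v_K(c))$.

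(ii) Otherwise $\langle 2q-p,y\rangle\ge 2v_K(q)-v_K(p)$ on all of $K$. Then $2q=(2q-p)+p$ is tight, which forces $p=q$. □

We write $\partial$ for the basic subdifferential [12], which is the usual one for convex functions. Let $w$ be finite and convex on an open convex set, and let $\partial_Bw(x)$ be the set of limits of gradients $\nabla w(x_i)$ with $x_i\to x$. The mapping $\partial_Bw$ has nonempty values and a closed graph, and

$$\partial w(x)=\operatorname{co}\partial_Bw(x),\qquad \partial_Bw(x)\cap\operatorname{int}\partial w(x)=\emptyset. \tag{4}$$

The first identity is [13, Theorem 25.6]. For the second, suppose that $\partial w(x)$ contains the ball of radius $\varepsilon$ about $b$. Every differentiability point $x_i$ then differs from $x$. Monotonicity gives $\langle\nabla w(x_i)-b,x_i-x\rangle\ge\varepsilon\|x_i-x\|$, so the gradients cannot converge to $b$.

We also use two classical results.

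- *Hoffman's bound* [8]. For each matrix $A$ there is $N$ such that $d(y,\{y':Ay'\ge b\})\le N\|(b-Ay)_+\|$ for all $y$ and all $b$ making this set nonempty.
- *Zajíček's theorem* [16]. The nondifferentiability points of $w$ are covered by countably many Lipschitz hypersurfaces, which are single points if $n=1$.

## 3. The question and its reformulation

We use the notation

$$C:=\operatorname{gph}G,\qquad M_c:=\operatorname{gph}S_c,\qquad V_c(x):=\inf_{y\in G(x)}\langle c,y\rangle,\qquad \psi_c(x,y):=\langle c,y\rangle-V_c(x).$$

Thus $\psi_c\ge0$ on $C$, with equality exactly on $M_c$. At a reference point $\bar x$ we always assume:

**(A)** Near $\bar x$, the sets $G(x)$ are nonempty and uniformly bounded, and each $V_c$ is continuous.

We speak of a *convex system* if all $g_t$ are convex in $(x,y)$, the sets $G(x)$ are bounded, and $\operatorname{int}C\neq\emptyset$. In this case $X:=\operatorname{int}\operatorname{dom}G$ is the projection of $\operatorname{int}C$. Near each point of $X$, the sets $G(x)$ therefore contain a common ball. They are also locally uniformly bounded, because $C$ has no nonzero recession direction $(0,v)$.

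For a convex system, $V_c(x)$ is convex in $x$ and concave in $c$, hence locally Lipschitz on $X\times\mathbb R^m$. So (A) holds on $X$, and $(x,c)\mapsto\partial V_c(x)$ is locally bounded with closed graph. Superadditivity in $c$ gives

$$\sum_j\lambda_j\partial V_{p_j}(x)\subset\partial V_c(x)\quad\text{if } c=\sum_j\lambda_jp_j\text{ is tight for }G(x). \tag{5}$$

As in [9], let $\Upsilon(u)$ consist of the finitely supported families $\upsilon_t\ge0$ with $\upsilon_tg_t(u)=0$ for all $t$. The limiting constraint qualification (LCQ) holds at $u\in C$ if

$$N(u;C)\subset\bigcup_{\upsilon\in\Upsilon(u)}\sum_t\upsilon_t\partial g_t(u).$$

Under (A), partial calmness of (1) at $\bar u\in M_c$ in the sense of [15] means that $\bar u$ locally minimizes $F+\rho\psi_c$ on $C$ for some $\rho>0$.

**Definition 3.1.** A cost $c$ is *calm at $\bar x$* if, for every locally Lipschitz $F$, problem (1) is partially calm at each local solution $(\bar x,\bar y)$.

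Universal calmness at $\bar x$ thus says that every cost is calm there. The next lemma is a form of the classical link between exact penalties and error bounds; compare [2, Proposition 2.4.3] and [7]. It also shows that admitting only $C^1$ objectives for the leader would change nothing.

**Lemma 3.2.** *Under* (A), *the following are equivalent.*

(i) *The cost $c$ is calm at $\bar x$.*

(ii) *For every $F\in C^1$, problem* (1) *is partially calm at each global solution $(\bar x,\bar y)$.*

(iii) *There are $N>0$ and a neighborhood $U$ of $\bar x$ such that*
$$d(u,M_c)\le N\psi_c(u)\quad\forall u=(x,y)\in C\text{ with }x\in U. \tag{6}$$

After increasing $N$ in (6), we can always choose $u'\in M_c$ with $\|u'-u\|\le N\psi_c(u)$. We do so without further comment.

**Proof.** Assume (iii). Let $\bar u=(\bar x,\bar y)$ be a local solution and $L$ a local Lipschitz constant of $F$. If $u\in C$ is close to $\bar u$, so is $u'$. Hence $F(u)+LN\psi_c(u)\ge F(u')\ge F(\bar u)$, which proves (i). Clearly (i) implies (ii).

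If (iii) fails, there are $u_k=(x_k,y_k)\in C$ with

$$x_k\to\bar x,\qquad d_k:=d(u_k,M_c)>k^2\psi_c(u_k). \tag{7}$$

The $d_k$ are bounded, so along a subsequence $u_k\to\bar u\in M_c$ and $d_k\to0$. We may arrange that $\|u_{k+1}-\bar u\|\le\|u_k-\bar u\|/4$. The balls $B(u_k,d_k/2)$ are then pairwise disjoint and miss $M_c$.

Take a smooth $\chi$ supported in $B(0,1/2)$ with $\chi(0)=1$, and set

$$F(u):=-\sum_k\frac{d_k}{k}\,\chi\Big(\frac{u-u_k}{d_k}\Big).$$

The series converges in the $C^1$ norm, and $F=0$ on $M_c$. Thus $\bar u$ is a global solution. For every $\rho$, however, $F(u_k)+\rho\psi_c(u_k)<0$ for large $k$. So (ii) fails. □

## 4. Limiting slopes of the value functions

Throughout this section the system is convex and $\bar x\in X$. Put

$$\mathcal R:=\{(x,p,a): x\in X,\ p\in\mathcal E(G(x)),\ a\in\partial V_p(x)\}.$$

A triple in $\mathcal R$ records an extreme supporting half-space of $G(x)$ together with a rate at which it moves with $x$.

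**Definition 4.1.** The set $\Lambda(\bar x)$ of *limiting slopes* consists of the pairs $(p,a)$ for which there is a sequence

$$(x_k,p_k,a_k)\in\mathcal R,\qquad (x_k,p_k,a_k)\to(\bar x,p,a),\qquad p_k\ne p. \tag{8}$$

Every such pair satisfies $a\in\partial V_p(\bar x)$. Replacing $\mathcal R$ by its closure in (8) does not change $\Lambda(\bar x)$. By compactness, $\Lambda(\bar x)$ is empty exactly when $\bigcup_{x\in U}\mathcal E(G(x))$ is finite for some neighborhood $U$ of $\bar x$.

We first determine the scope of uniform weak sharp minima.

**Proposition 4.2.** *The following are equivalent.*

(i) $\Lambda(\bar x)=\emptyset$.

(ii) *There are a finite matrix $A$ and a function $b$ with $G(x)=\{y:Ay\ge b(x)\}$ near $\bar x$.*

(iii) *For each $c$ there is $N$ such that $d(y,S_c(x))\le N\psi_c(x,y)$ for all $x$ near $\bar x$ and all $y\in G(x)$.*

**Proof.** Lemma 2.2(i) shows that (i) implies (ii). Hoffman's bound, applied to $A$ with the extra row $-c$, shows that (ii) implies (iii).

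Assume (iii) and suppose that (8) holds. Lemma 2.2(ii) gives $y_k\in G(x_k)$ with $s_k:=\psi_p(x_k,y_k)>2\psi_{p_k}(x_k,y_k)$. For large $k$, choose $y_k'\in S_p(x_k)$ within distance $Ns_k$ of $y_k$. The function $(\psi_p-\psi_{p_k})(x_k,\cdot)$ exceeds $s_k/2$ at $y_k$ and is nonpositive at $y_k'$. Hence $1/2\le N\|p-p_k\|$, a contradiction. □

In (6), the nearby solution may have a different parameter. The next theorem shows that this freedom helps only at a kink of the value function.

**Theorem 4.3.** *Let $(p,a)\in\Lambda(\bar x)$. If $p$ is calm at $\bar x$, then $a$ is not an extreme point of $\partial V_p(\bar x)$.*

**Proof.** Suppose that $a$ is extreme, and let $N$ be the constant in (6) for the cost $p$. Put

$$w(x):=V_p(x)-\langle a,x\rangle,\qquad \ell(x,y):=\langle p,y\rangle-\langle a,x\rangle.$$

Then $\psi_p=\ell-w$, and $0$ is an extreme point of $\partial w(\bar x)$.

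*Step 1: directions in which $w$ grows slowly.* By extremality, the compact set
$$\operatorname{co}\{(b,2N\|b\|):b\in\partial w(\bar x)\}$$
meets $\{0\}\times\mathbb R$ only at the origin. Separate it strongly from $\{0\}\times[1/4,\infty)$. Since the compact set contains the origin, the last coefficient of the separating functional is positive. Normalizing it to $1$, we obtain $z\in\mathbb R^n$ with

$$\langle b,z\rangle+2N\|b\|<1/4\quad\forall b\in\partial w(\bar x).$$

Fix $r>0$ so small that the closed ball $U$ of radius $(\|z\|+N+1)r$ about $\bar x$ lies in $X$, that (6) holds on $U$, and that the last inequality holds for all $b\in\partial w(U)$. Using a subgradient at $x+\theta z'$, we get

$$w(x+\theta z')\le w(x)+\theta/4\quad\text{if }\theta\ge0,\ \|z'-z\|\le2N,\ x,\,x+\theta z'\in U. \tag{9}$$

*Step 2: choice of a test point.* Take a sequence (8) with $\|x_k-\bar x\|\le r$, and fix $k$. By Lemma 2.2(ii), there is $u_k=(x_k,y_k)\in C$ with

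$$s:=\psi_p(u_k)>2\psi_{p_k}(u_k).$$

Choose $\hat u=(x_k+rz,\hat y)\in M_p$. Then $\|\hat u-u_k\|\le Lr$, with $L$ independent of $k$. For $0\le\tau\le r$, the point
$$u(\tau):=u_k+\frac{\tau}{r}(\hat u-u_k)$$
belongs to $C$ and has parameter $x_k+\tau z\in U$.

Since $\psi_p(u(0))>0=\psi_p(u(r))$, there is $\tau\in(0,r)$ with $\psi_p(u(\tau))=\tau$. By (6), there is $u'=(x',y')\in M_p$ with $\|u'-u(\tau)\|\le N\tau$. Note that $x'\in U$ and $\|u'-u_k\|\le(L+N)\tau$.

*Step 3: two incompatible estimates.* By (9),
$$\ell(\hat u)=w(x_k+rz)\le w(x_k)+r/4\le\ell(u_k)+r/4.$$
As $\ell$ is linear, it follows that
$$w(x_k+\tau z)=\ell(u(\tau))-\tau\le\ell(u_k)-3\tau/4.$$
We also have $w(x_k)=\ell(u_k)-s$. Convexity therefore yields
$$w\big(x_k+\tfrac\tau2z\big)\le\ell(u_k)-s/2-3\tau/8.$$
Now $x'=x_k+\frac\tau2z+\frac\tau2z'$ with $\|z'-z\|\le2N$. A second use of (9) gives

$$\ell(u')=w(x')\le\ell(u_k)-s/2-\tau/4. \tag{10}$$

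On the other hand,

$$\langle p_k,y'\rangle\ge V_{p_k}(x')\ge V_{p_k}(x_k)+\langle a_k,x'-x_k\rangle\ge\langle p_k,y_k\rangle-s/2+\langle a_k,x'-x_k\rangle.$$

With $\varepsilon_k:=\|(a_k-a,p_k-p)\|$, this implies
$$\ell(u')\ge\ell(u_k)-s/2-\varepsilon_k(L+N)\tau.$$
Comparison with (10) gives $1/4\le\varepsilon_k(L+N)$, which is false for large $k$. □

For the converse, we decompose subgradients along $\mathcal R$.

**Lemma 4.4.** *Let $x\in X$, $b\in\partial V_c(x)$ and $J:=(n+1)(m+1)$. There are $\lambda_j\ge0$ and $(x,p_j,a_j)\in\operatorname{cl}\mathcal R$ such that*
$$(c,b)=\sum_{j=1}^J\lambda_j(p_j,a_j)$$
*and this decomposition of $c$ is tight for $G(x)$.*

**Proof.** If $V_c$ is differentiable at $x$, take the decomposition from Lemma 2.2(i) and any $a_j\in\partial V_{p_j}(x)$. Then (5) gives the assertion with $m+1$ terms. For $b\in\partial_BV_c(x)$, pass to the limit using (3). The general case follows from (4) and Carathéodory's theorem. □

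**Theorem 4.5.** *The system is universally calm at $\bar x$ if*
$$a\in\operatorname{int}\partial V_p(\bar x)\quad\forall(p,a)\in\Lambda(\bar x). \tag{11}$$

**Proof.** Suppose that (6) fails for some $c$. Take points $u_k$ as in (7), with $d_k\to0$, and let $U\subset X$ be a closed ball about $\bar x$. Ekeland's variational principle gives points $v_k$, within $d_k/2$ of $u_k$, that minimize
$$\psi_c+\tfrac2k\|\cdot-v_k\|$$
on $C\cap(U\times\mathbb R^m)$. From now on write $v_k=(x_k,y_k)$. Then $v_k\notin M_c$ and $x_k\to\bar x$.

Choose $b_k\in\partial_BV_c(x_k)$. Along a subsequence, $b_k\to b\in\partial_BV_c(\bar x)$. By the subgradient inequality, $v_k$ is a local minimizer on $C$ of the convex function

$$(x,y)\mapsto\langle c,y\rangle-\langle b_k,x\rangle+\tfrac2k\|(x,y)-v_k\|.$$

Hence there is $(c_k,b_k')$, within $2/k$ of $(c,b_k)$, such that $v_k$ minimizes $\langle c_k,y\rangle-\langle b_k',x\rangle$ on $C$. In other words, $y_k\in S_{c_k}(x_k)$ and $b_k'\in\partial V_{c_k}(x_k)$.

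Lemma 4.4 gives
$$(c_k,b_k')=\sum_{j=1}^J\lambda_{kj}(p_{kj},a_{kj}),\qquad (x_k,p_{kj},a_{kj})\in\operatorname{cl}\mathcal R.$$
By tightness, $y_k\in S_{p_{kj}}(x_k)$ whenever $\lambda_{kj}>0$. By (3), we may assume that all coefficients and vectors converge. In the limit,
$$(c,b)=\sum_j\lambda_j(p_j,a_j),\qquad a_j\in\partial V_{p_j}(\bar x),$$
and this decomposition of $c$ is tight for $G(\bar x)$.

Fix $j$ with $\lambda_j>0$. By (5),
$$b+\lambda_j\big(\partial V_{p_j}(\bar x)-a_j\big)\subset\partial V_c(\bar x).$$
By (4), $b$ is not interior to $\partial V_c(\bar x)$, so $a_j$ is not interior to $\partial V_{p_j}(\bar x)$. Condition (11) gives $(p_j,a_j)\notin\Lambda(\bar x)$. Therefore $p_{kj}=p_j$ for all large $k$.

For large $k$, the point $y_k$ thus minimizes on $G(x_k)$ every $p_j$ with $\lambda_j>0$. It then minimizes $c=\sum_j\lambda_jp_j$, contrary to $v_k\notin M_c$. □

The points of a compact interval that are not extreme are exactly its interior points. Theorems 4.3 and 4.5 therefore give an exact criterion for a scalar parameter.

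**Corollary 4.6.** *A convex system with $n=1$ is universally calm at $\bar x\in X$ if and only if*
$$(V_p)'_-(\bar x)<a<(V_p)'_+(\bar x)\quad\forall(p,a)\in\Lambda(\bar x).$$

**Example 4.7.** Let $T_0=\{0,\pm1,\pm\frac12,\pm\frac13,\dots\}$, and let $\phi\ge0$ be convex on $\mathbb R^n$ with $\phi(0)=0$. Put

$$K:=\{y\in\mathbb R^2:2ty_1-t^2\le y_2\le1\ \ \forall t\in T_0\},\qquad G(x):=\{y\in K:y_2\ge\phi(x)\}.$$

The body $K=G(0)$ has infinitely many edges. Let $e=(0,1)$. For $x\in X$, the extreme costs of $G(x)$ other than $\pm e$ are the inner normals $p$ of those slanted edges of $K$ that rise above the level $\phi(x)$. For each of them, $V_p$ is constant near $x$. Hence $\Lambda(0)=\{(e,0)\}$, and $V_e=\phi$ on $X$.

For $n=1$, the system is thus universally calm at $0$ exactly when $\phi'_-(0)<0<\phi'_+(0)$. This holds for $|x|$ and fails for $x^2$ and $\max\{x,0\}$.

For $n=2$, compare $\phi_1(x)=|x_2|$ with $\phi_2(x)=\max\{|x_2|,x_1^2\}$. The two functions have the same directional derivative at $0$. Also, $V_c=h_c\circ\phi$ for a function $h_c$ that is finite and convex near $0$ and does not depend on $\phi$. The two systems therefore share $G(0)$, $\Lambda(0)$ and all the sets $\partial V_c(0)$.

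The first system is universally calm at $0$, since $x_1$ plays no role in (6). For the second, take $t=1/i$ with $i\ge2$ and a small $\tau>0$. The point
$$u=\big((t,0),(t+\tau,t^2+2t\tau)\big)\in C$$
has $\psi_e(u)=2t\tau$. The function $2ty_1-t^2-\phi_2(x)$ is nonpositive on $M_e$ and equals $2t\tau$ at $u$. It is $4t$-Lipschitz near $((t,0),(t,t^2))\in M_e$. Hence $d(u,M_e)\ge\psi_e(u)/(4t)$, and (6) fails as $i\to\infty$. □

## 5. Countability and optimality conditions

We now derive the global structure of universally calm systems.

**Theorem 5.1.** *Consider a convex system.*

(i) *Only countably many vectors are, for some $x\in X$, both an extreme cost of $G(x)$ and calm at $x$.*

(ii) *Suppose that the system is universally calm at every point of an open set $W\subset X$. Then there is a countable set $P$ such that*
$$G(x)=\{y:\langle p,y\rangle\ge V_p(x)\ \ \forall p\in P\}\quad\forall x\in W.$$
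*Moreover, there is a relatively closed set $Z\subset W$, covered by countably many Lipschitz hypersurfaces, such that finitely many of these inequalities suffice near each point of $W\setminus Z$. If $n=1$, then $Z$ is countable.*

**Proof.** (i) For each such vector $p$, choose a corresponding $x_p$ and an extreme point $a_p$ of $\partial V_p(x_p)$. By Theorem 4.3, $(p,a_p)\notin\Lambda(x_p)$. So none of the triples $(x_p,p,a_p)\in\mathcal R$ is a limit of the others. A discrete subset of a Euclidean space is countable.

(ii) Put $P:=\bigcup_{x\in W}\mathcal E(G(x))$. The first assertion follows from (i) and Lemma 2.2(i). Let $Z:=\{x\in W:\Lambda(x)\ne\emptyset\}$. Its complement consists of the points near which only finitely many extreme costs occur, so it is open. It remains to cover $Z$.

Let $x\in Z$ and $(p,a)\in\Lambda(x)$. By Theorem 4.3, $\partial V_p(x)$ is not a singleton. Take a decomposition $p=\sum_j\lambda_jp_j$, tight for $G(x)$, with $\lambda_j>0$ and $p_j\in P$. Put $q:=\sum_jp_j$. For small $\varepsilon>0$, the decomposition

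$$q=\varepsilon p+\sum_j(1-\varepsilon\lambda_j)p_j$$

is tight, because its vectors have a common minimizer on $G(x)$. By (5), $V_q$ is not differentiable at $x$. There are only countably many finite sums $q$ of elements of $P$, so Zajíček's theorem completes the proof. □

For example, if $G(\bar x)$ is a Euclidean ball and $m\ge2$, all but countably many unit costs fail to be calm at $\bar x$, however the convex system depends on $x$.

Countability is the only restriction on the feasible set. To show this, we push the $i$-th supporting half-space inward at a speed tending to zero with $i$. This device comes from polyhedral approximation in Banach spaces with a countable boundary; see Fonf [5] and Deville, Fonf and Hájek [3].

**Theorem 5.2.** *For a convex body $K\subset\mathbb R^m$, the following are equivalent.*

(i) *$K=G(\bar x)$ for some convex system, with any $n$, that is universally calm at $\bar x\in X$.*

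(ii) *$\mathcal E(K)$ is countable.*

(iii) *$K$ is the solution set of countably many affine inequalities that satisfy LCQ at every point of $K$.*

(iv) *$K=G(0)$ for a convex system with $n=1$, $0\in X$ and countably many affine constraints, which satisfies LCQ at every point of $C$ and is universally calm at every point of $X$.*

**Proof.** Clearly (iv) implies (i), and (i) implies (ii) by Theorem 5.1(i). Lemma 2.2(i) shows that (ii) implies (iii). Under (iii), every extreme cost has a tight decomposition into negative gradients of the constraints. It is therefore a positive multiple of one of them, which gives (ii).

It remains to deduce (iv) from (ii). Translate $K$ so that $0\in\operatorname{int}K$. List $\mathcal E(K)$ without repetition as $p_1,p_2,\dots$, put $v_i:=v_K(p_i)$, and take the constraints

$$\langle p_i,y\rangle\ge v_i+\frac xi,\qquad \langle p_i,y\rangle\ge v_i-\frac xi,\qquad i=1,2,\dots \tag{12}$$

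Then $G(x)\subset G(0)=K$. Since $\sup_iv_i<0$, the origin is interior to $C$. So (12) is a convex system with $0\in X$.

*Step 1: LCQ.* Let $\Gamma$ be the convex cone generated by $(0,0,-1)$ and the vectors $(p_i,\pm1/i,v_i)$. By Lemma 2.2(i), it contains $(p,0,v_K(p))$ for every unit vector $p$. Adding these vectors produces a compact generating set on which the last coordinate is negative. Hence $\Gamma$ is closed.

By the Farkas lemma for infinite systems [6, Chapter 3], the inequality $\langle p,y\rangle-ax\ge\alpha$ holds on $C$ if and only if $(p,a,\alpha)\in\operatorname{cl}\Gamma=\Gamma$. If it holds with equality at $u\in C$, only constraints active at $u$ can occur in its representation. This is LCQ.

*Step 2: the set $\mathcal R$.* Let $(x,p,a)\in\mathcal R$ and $y\in S_p(x)$. Then $(x,y)$ minimizes $\langle p,y'\rangle-ax'$ over $(x',y')\in C$. By Step 1,
$$(p,a)=\sum_j\mu_j\,(p_{i_j},\pm1/i_j),\qquad\mu_j>0,$$
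where the corresponding constraints are active at $(x,y)$. This decomposition of $p$ is tight for $G(x)$. Since $p$ is an extreme cost, all $i_j$ equal one index $i$, and $\sum_j\mu_j=1$. Thus

$$p=p_i,\qquad |a|\le1/i,\qquad V_p(x)=v_i+|x|/i. \tag{13}$$

*Step 3: calmness.* Let $\bar x\in X$ and $(p,a)\in\Lambda(\bar x)$. Along a sequence (8), the indices in (13) tend to infinity. Hence $a=0$ and $V_p(\bar x)=v_K(p)$.

Take a decomposition $p=\sum_j\lambda_jp_{i_j}$ that is tight for $K$. By (12),
$$V_p(x)\ge v_K(p)+\kappa|x|\quad\text{for all }x,\qquad \kappa:=\sum_j\lambda_j/i_j>0.$$
Consequently $\bar x=0$ and $[-\kappa,\kappa]\subset\partial V_p(0)$. So (11) holds at every point of $X$, and Theorem 4.5 applies. □

**Remark 5.3.** (i) If $K$ is not a polytope, Proposition 4.2 shows that (12) has no uniform weak sharp minimum near $0$ for some cost. Its exceptional set is $Z=\{0\}$. Adding unused leader variables turns $Z$ into a hyperplane, so the dimension in Theorem 5.1(ii) cannot be lowered.

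(ii) The leader's freedom to move $x$ is essential. If a convex system is universally calm at $\bar x\in X$ and all $V_c$ are differentiable there, then $\Lambda(\bar x)=\emptyset$ by Theorem 4.3. In particular, if $G$ does not depend on $x$, its value must be a polytope.

Theorem 4.5 yields optimality conditions of the type obtained in [4] and [9, Section 6], with no partial calmness hypothesis. They apply in particular to all systems (12).

**Corollary 5.4.** *Let a convex system satisfy* (11) *at $\bar x\in X$. Let $F$ be locally Lipschitz, and let $\bar u=(\bar x,\bar y)$ be a local solution of* (1) *at which LCQ holds. Then there is $\rho>0$ such that, for every $\alpha\in\partial V_c(\bar x)$, there are $\upsilon,\gamma\in\Upsilon(\bar u)$ with*

$$(\alpha,-c)\in\rho^{-1}\partial F(\bar u)+\sum_t\upsilon_t\partial g_t(\bar u),\qquad (\alpha,-c)\in\sum_t\gamma_t\partial g_t(\bar u).$$

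**Proof.** By Theorem 4.5, $\bar u$ locally minimizes $\rho^{-1}F+\psi_c$ on $C$ for some $\rho>0$. Put $\ell(x,y):=\langle c,y-\bar y\rangle-\langle\alpha,x-\bar x\rangle$. Then $\ell\ge\psi_c\ge0$ on $C$ and $\ell(\bar u)=0$. So $\bar u$ locally minimizes both $\rho^{-1}F+\ell$ and $\ell$ on $C$. Apply the basic sum rule [12, Theorem 2.33] and LCQ. □

## 6. Nonconvex constraints

For the countability of the extreme costs at one parameter, convexity can be replaced by directional differentiability of the value functions.

**Theorem 6.1.** *Assume* (A), *and let $K:=\operatorname{co}G(\bar x)$ have nonempty interior. There are only countably many $p\in\mathcal E(K)$ such that $p$ is calm at $\bar x$ and $V_p$ is Lipschitz near $\bar x$ and directionally differentiable at $\bar x$.*

**Proof.** For each such $p$, choose an integer $N$ for (6). Lipschitz continuity makes the directional expansion of $V_p$ uniform over unit directions. Hence there is a positive integer $R$ with

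$$|V_p(x)-V_p(\bar x)-V_p'(\bar x;x-\bar x)|\le\frac{\|x-\bar x\|}{16N}\quad\text{if }\|x-\bar x\|\le\frac1R. \tag{14}$$

If the assertion fails, uncountably many $p$ share the same $N$ and $R$. The pairs $(p,V_p'(\bar x;\cdot))$ lie in the separable space $\mathbb R^m\times C(\mathbb S^{n-1})$. We can therefore choose two distinct such vectors $p,q$ whose pairs are as close as we wish. We require that both components differ by at most $1/(16N)$.

Lemma 2.2(ii) gives $y\in G(\bar x)$ such that $u=(\bar x,y)$ satisfies $s:=\psi_p(u)>2\psi_q(u)$. For $\varphi:=\psi_p-\psi_q$ we have
$$s/2<\varphi(u)\le2\|p-q\|\max_{y'\in K}\|y'\|.$$
Thus we may also assume $Ns\le1/R$.

Take $u'\in M_p$ with $\|u'-u\|\le Ns$. Then $\varphi(u')\le0$. But (14), applied to $p$ and to $q$, gives

$$|\varphi(u')-\varphi(u)|\le\Big(\|p-q\|+\frac3{16N}\Big)Ns\le\frac s4,$$

a contradiction. □

Directional differentiability cannot be dropped, even for constraints that are affine in $y$ and uniformly Lipschitz in $x$.

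**Example 6.2.** We construct such a system, with $n=1$ and $m=2$, that is universally calm at every $x$ although $\mathcal E(G(0))$ is uncountable.

*Construction.* Put $\delta_j:=100^{-j}$ for $j\ge0$. Let $\Sigma\subset[0,1]$ be the Cantor set obtained by replacing each interval $I=[l,l+\delta_j]$ of level $j$ by its two end subintervals of length $\delta_{j+1}$. Associate with $I$ the intervals

$$I^+:=(l-\delta_j,\ l+5\delta_j),\qquad I^-:=(l-4\delta_j,\ l+2\delta_j).$$

For a fixed level and sign, these intervals have disjoint closures. Let $T_1$ consist of $\Sigma$, the points $\pm6$, and the endpoints of all $I^\pm$. This set is compact, and its accumulation points lie in $\Sigma$.

Let $\beta(0,\cdot)$ be the piecewise affine interpolant of $t^2/2$ on $[-6,6]$ with nodes $T_1$. Let $\beta(\pm\delta_j^2,\cdot)$ be the interpolant on the finitely many nodes that remain after deleting the intervals $I^\pm$ of level $j$. Extend $\beta$ affinely in $x$ between consecutive values, and constantly for $x\ge1$ and for $x\le-1$.

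Each $\beta(x,\cdot)$ is convex and at least $t^2/2$. Since
$$0\le\beta(\pm\delta_j^2,t)-\beta(0,t)\le\tfrac92\delta_j^2,$$
the function $\beta$ is $5$-Lipschitz in $x$. Define

$$G(x):=\{y: ty_1-\beta(x,t)\le y_2\le20\ \ \forall t\in T_1\}.$$

By interpolation, the same inequalities then hold for all $t\in[-6,6]$. The sets $G(x)$ are uniformly bounded, and $(0,10)$ satisfies all constraints with slack at least $10$. Hence $G$ and all $V_c$ are Lipschitz.

For $t\in\Sigma$ and every $j$, there are nodes $t'$ on both sides of $t$ with

$$\delta_j\le|t'-t|\le2\delta_j. \tag{15}$$

So the constraint $t$ is active on $G(0)$ only at $y^t:=(t,t^2/2)$. This is a smooth boundary point, because $G(0)$ contains $\{y: y_1^2/2\le y_2\le20\}$. The vectors $c_t:=(-t,1)$, $t\in\Sigma$, therefore give uncountably many extreme costs after normalization.

*Costs governed by finitely many constraints.* Near any $\bar x\ne0$, finitely many nodes describe $G$, and Hoffman's bound gives (6).

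Now let $\bar x=0$, and let $c\ne0$ be no positive multiple of any $c_t$ with $t\in\Sigma$. Then $S_c(0)$ contains none of the points $y^t$. By compactness, all but finitely many constraints are inactive on a neighborhood of $\{0\}\times S_c(0)$. By convexity in $y$, the remaining finite system has the solution set $S_c(x)$ for small $x$. Hoffman's bound again gives (6). The cost $c=0$ is trivially calm.

*The costs $c_t$.* Fix $t\in\Sigma$, and let $[l_j,l_j+\delta_j]$ be its interval of level $j$. Let $\eta(x)$ be the derivative of $\beta(x,\cdot)$ at $t$. Then
$$\eta(0)=t,\qquad \eta(\delta_j^2)=l_j+2\delta_j,\qquad \eta(-\delta_j^2)=l_j-\delta_j,$$
and $\eta$ is affine between consecutive points. Since $0\le l_{j+1}-l_j\le\delta_j-\delta_{j+1}$, we obtain on $[-1,1]$

$$|\eta(x)-t|\le200\sqrt{|x|},\qquad \eta'(x)\ge\frac1{101\sqrt{|x|}}\ \text{ a.e.} \tag{16}$$

Moreover, $V_{c_t}(x)=-\beta(x,t)$ and
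$$u(x):=\big(x,\ \eta(x),\ t\eta(x)-\beta(x,t)\big)\in M_{c_t}.$$

Take $u=(x,y)\in C$ near $(0,y^t)$, and put $\tau:=|y_1-\eta(x)|$ and $\psi:=\psi_{c_t}(u)$. For every $t'\in[-6,6]$,

$$\psi\ge(t'-t)y_1-\beta(x,t')+\beta(x,t). \tag{17}$$

If $\delta_{j+1}^2\le|x|\le\delta_j^2$, then $\beta(x,\cdot)$ is affine on $[t-\delta_{j+1},t+\delta_{j+1}]$. Thus (17) gives $\psi\ge\tau\sqrt{|x|}/100$, which also holds for $x=0$.

Next put $d:=|y_1-t|$. By (15), there is a node $t'$ between $t$ and $y_1$ with $|t'-t|\ge d/200$. For this node, (17) gives $\psi\ge d^2/400-10|x|$.

Use the first estimate when $\tau\le400\sqrt{|x|}$. Otherwise $d\ge\tau/2$ by (16), and we use the second. In both cases
$$\psi\ge\kappa\,\tau\big(\tau+\sqrt{|x|}\big)$$
with an absolute constant $\kappa>0$.

Finally, choose $x'\in[-1,1]$ with $\eta(x')=y_1$, and put $\Delta:=|x'-x|$. By (16), $\Delta\le101\tau\sqrt{|x|+\Delta}$. Therefore

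$$\Delta\le202\,\tau\sqrt{|x|}+101^2\tau^2\le101^2\psi/\kappa.$$

Since $\|u-u(x')\|\le6\Delta+\psi$, the error bound holds near $(0,y^t)$. As $S_{c_t}(0)=\{y^t\}$, the first paragraph of the proof of Lemma 3.2 shows that $c_t$ is calm at $0$. □

## 7. Conclusion

For convex systems with linear follower costs and no upper-level constraints, automatic partial calmness extends from polytopes exactly to the convex bodies with countably many extreme normals. The additional cases arise at kinks of the value functions and are not detected by uniform weak sharp minima. For a scalar leader variable, the limiting slopes decide the property completely. For several leader variables we have a necessary condition and a sufficient one, and Example 4.7 shows that an exact criterion needs more than these first-order data. Finding such a criterion remains open, as does describing the possible feasible sets for general Lipschitz constraints.
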